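# When a proximal step followed by a projection is exact: a necessary and sufficient condition and application to constrained classification models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected forward-backward methods handle a constraint by projecting after the proximal step. Their convergence is usually proved under the assumption that the constraint set contains an unconstrained minimizer. We determine when the basic method can do without this assumption. For proper lower semicontinuous convex functions $g,h$ on a real Hilbert space whose domains meet, we give a necessary and sufficient condition for $\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g$, and show that this identity survives every positive rescaling of $g$. It follows that the sufficient condition found by Yu in 2013 is also necessary whenever $\operatorname{dom}g\subset\operatorname{dom}h$, with no smoothness assumption. For real-valued functions, the identity holds exactly when $g$ is affine on every subgradient ray of $h$. For a real-valued regularizer there is a dichotomy: either the proximal step followed by the projection is the exact constrained proximal map for every step size, or for no step size is it even monotone. We list all exact constraint sets for generalized LASSO penalties, for convex quadratic penalties on $\mathbb R^d$, and for the nuclear norm on matrices with at least three rows or columns. We also prove that commuting projections onto closed convex sets multiply to the projection onto the intersection, which extends Zarantonello's theorem for cones.

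**Keywords:** Projection method, proximal map of a sum, inertial technique, constrained minimization problem, classification problem.

**2020 MSC:** 47H05, 49J52, 65K05, 90C25.

## 1. Introduction and preliminaries

Many models in learning and imaging combine a smooth loss, a regularizer and a constraint. They take the form

$$\min_{x\in\Omega}\,(f(x)+g(x)), \tag{1.1}$$

where $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, $f$ is convex with $L$-Lipschitz gradient, and $g$ belongs to the class $\Gamma_0(H)$ of proper lower semicontinuous convex functions.

We write $\iota_\Omega$, $P_\Omega$ and $N_\Omega$ for the indicator function, the projection and the normal cone of $\Omega$, and $\operatorname{prox}_g=(I+\partial g)^{-1}$. If $\Omega$ meets $\operatorname{dom}g$ and $\beta>0$, then $\bar x$ solves (1.1) if and only if

$$\bar x=\operatorname{prox}_{\beta g+\iota_\Omega}(\bar x-\beta\nabla f(\bar x)). \tag{1.2}$$

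The proximal map in (1.2) is rarely available, even when $\operatorname{prox}_{\beta g}$ and $P_\Omega$ are. The projected forward-backward algorithm replaces it by their composition:

$$x^{n+1}=P_\Omega\big(\operatorname{prox}_{\beta g}(x^n-\beta\nabla f(x^n))\big). \tag{1.3}$$

In 2025, Cholamjiak, Cholamjiak and Kankam [11] added inertia and a forward-backward-forward step to (1.3), and used the resulting method to train constrained classifiers. They proved weak convergence assuming that

$$\Omega\cap\operatorname{argmin}(f+g)\neq\emptyset. \tag{1.4}$$

Under (1.4) the constraint does not change the optimal value. Three-operator splitting [13] avoids (1.4) by iterating on an auxiliary variable. Here we ask for which $g$ and $\Omega$ the simple composition in (1.3) is already correct, whatever the loss. This is a special case of the question of when

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g. \tag{1.5}$$

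We call the ordered pair $(g,h)$ **exact** if (1.5) holds on all of $H$. We write $(g,\Omega)$ for $(g,\iota_\Omega)$.

In 1973, Zarantonello [20] proved (1.5) for indicators of convex cones whose projections commute. In 2007, Combettes and Pesquet [12] and Friedman et al. [14] found instances involving soft thresholding. In 2009, Chaux et al. [10] treated separable constraints and showed that the identity fails in general. Further exact pairs appear in [3, 16, 18].

In 2013, Yu [19] studied (1.5) systematically and explained many examples by the sufficient condition

$$\partial g(y)\subset\partial g(\operatorname{prox}_h y)\qquad\text{for all }y\in H. \tag{Y}$$

He noted that (Y) is necessary for differentiable functions, but not when $h$ is the indicator of a point. In 2019, Adly et al. [1] obtained a general decomposition formula in which $\operatorname{prox}_g$ is replaced by an implicit operator depending on both functions. To our knowledge, it has not been determined how far (Y) is from being necessary for nonsmooth functions, the case that matters in applications.

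The highlights of this work are as follows.

- We characterize all exact pairs, with no assumption on dimension or smoothness. Condition (Y) is necessary whenever $\operatorname{dom}g\subset\operatorname{dom}h$ (Theorems 2.1 and 2.4).
- For real-valued $g$, exactness of $(g,\Omega)$ does not depend on the step size. For exact pairs, the inertial form of (1.3) solves (1.1) at the rate $O(1/n^2)$ without (1.4). For all other pairs it fails on a quadratic loss, for any bounded inertia and any step sequence with a positive cluster point (Theorems 2.7 and 2.9).
- We extend Zarantonello's theorem from cones to all closed convex sets (Theorem 2.10).
- We list all exact constraint sets for three standard families of penalties, and all real-valued exact penalties for polyhedra and balls (Section 3). Many of the sufficiency statements there follow from earlier work. What is new is that the lists are complete.

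Section 2 contains the general theory, Section 3 applies it to classification models, and Section 4 concludes.

We use the following standard facts [4, 8, 17].

**(F1)** Proximal maps are firmly nonexpansive gradients. In particular, $P_\Omega=\nabla\Phi$ with $\Phi=\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,\Omega)^2$.

**(F2)** (Minty) For $\alpha>0$, the map $(y,u)\mapsto z=y+\alpha u$ is a bi-Lipschitz bijection from the graph of $\partial g$ onto $H$, and $y=\operatorname{prox}_{\alpha g}z$.

**(F3)** (Baillon–Haddad) If the gradient $S$ of a convex function on $H$ is $\ell$-Lipschitz, then $\|Sz-Sz'\|^2\le\ell\langle Sz-Sz',z-z'\rangle$.

**(F4)** (Chain rule) Let $\phi\in\Gamma_0(H)$, let $x:[0,1]\to H$ be Lipschitz, and let $w(t)\in\partial\phi(x(t))$ be bounded. Then $\phi\circ x$ is Lipschitz and $(\phi\circ x)'=\langle w,\dot x\rangle$ almost everywhere.

**(F5)** A real-valued $g\in\Gamma_0(H)$ is locally Lipschitz. Its directional derivative is $g'(x;d)=\max_{u\in\partial g(x)}\langle u,d\rangle$, and $\partial(g+\iota_\Omega)=\partial g+N_\Omega$.

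## 2. Main theorems

Throughout, $g,h\in\Gamma_0(H)$ and $\operatorname{dom}g\cap\operatorname{dom}h\ne\emptyset$. Let $\mathcal G=\{(y,u):u\in\partial g(y)\}$. With each $(y,u)\in\mathcal G$ we associate

$$x=\operatorname{prox}_h y,\qquad v=y-x\in\partial h(x).$$

Let $R=\operatorname{prox}_h(\operatorname{dom}\partial g)$ be the set of all such $x$. By (F2), $R$ is the range of $\operatorname{prox}_h\circ\operatorname{prox}_{\alpha g}$ for every $\alpha>0$, and $(\alpha g,h)$ is exact if and only if

$$\alpha u+v\in\partial(\alpha g+h)(x)\qquad\text{for all }(y,u)\in\mathcal G. \tag{2.1}$$

When $h$ is nonsmooth, (2.1) at a single point says little about $u$, because $\partial h(x)$ can absorb an error in $u$. The next theorem shows that, if (2.1) holds everywhere, only errors normal to the domain of $h$ can remain.

**Theorem 2.1.** *The following are equivalent.*

1. *The pair $(g,h)$ is exact.*
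2. *The pair $(\alpha g,h)$ is exact for every $\alpha>0$.*
3. *For every $(y,u)\in\mathcal G$, with $x=\operatorname{prox}_hy$,*
$$g(c)\ge g(x)+\langle u,c-x\rangle\qquad\text{for all }c\in\operatorname{dom}h. \tag{2.2}$$

The proof replaces (2.1) by a differential identity that does not involve $\alpha$, and then recovers (2.1) from that identity. We need two lemmas.

**Lemma 2.2.** *Let $p,q:H\to H$ be firmly nonexpansive. If $T=q\circ p$ is the gradient of a function $\Theta$, then $T$ is monotone and $\Theta$ is convex.*

*Proof.* Put
$$\mu=-\inf_{z\ne z'}\frac{\langle Tz-Tz',z-z'\rangle}{\|z-z'\|^2}\le1,$$
and suppose that $\mu>0$. Then $T+\mu I$ is a monotone $(1+\mu)$-Lipschitz gradient, so (F3) applies to it. Choose pairs $(z_k,z_k')$ approaching the infimum, and set
$$a_k=\frac{z_k-z_k'}{\|z_k-z_k'\|},\qquad b_k=\frac{pz_k-pz_k'}{\|z_k-z_k'\|},\qquad c_k=\frac{Tz_k-Tz_k'}{\|z_k-z_k'\|}.$$
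By (F3),
$$\|c_k+\mu a_k\|^2\le(1+\mu)(\langle c_k,a_k\rangle+\mu)\to0,$$
so $\|c_k\|\to\mu$. Firm nonexpansiveness gives $\|b_k\|\le1$, $\langle a_k,b_k\rangle\ge0$ and $\|c_k\|^2\le\langle c_k,b_k\rangle$. Hence
$$\|c_k\|^2\le\langle c_k+\mu a_k,b_k\rangle\to0,$$
a contradiction. □

**Lemma 2.3.** *Assume the following.*

**(A)** *$R\subset\operatorname{dom}g$, and every $c\in\operatorname{dom}g\cap\operatorname{dom}h$ is the limit of points $c_k\in R$ with $g(c_k)\to g(c)$ and $h(c_k)\to h(c)$.*

**(B)** *Along every Lipschitz path $(y,u):[0,1]\to\mathcal G$, the function $g\circ x$ is Lipschitz and $(g\circ x)'=\langle u,\dot x\rangle$ almost everywhere.*

*Then $(\alpha g,h)$ is exact for every $\alpha>0$.*

*Proof.* Put $\phi=\alpha g+h$ and $T=\operatorname{prox}_h\circ\operatorname{prox}_{\alpha g}$. Define the real-valued function
$$\Theta(z)=\langle z,Tz\rangle-\tfrac12\|Tz\|^2-\phi(Tz).$$
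By (F2), a segment in $H$ can be written as $z(t)=y(t)+\alpha u(t)$ for a Lipschitz path in $\mathcal G$, and then $Tz(t)=x(t)$. By (B), and by (F4) applied to $h$, the function $\Theta(z(t))$ is Lipschitz and
$$\frac{d}{dt}\Theta(z(t))=\langle\dot z,x\rangle+\langle z-x-\alpha u-v,\dot x\rangle=\langle\dot z,Tz\rangle\quad\text{a.e.}$$
Since $T$ is Lipschitz, $\Theta$ is differentiable with $\nabla\Theta=T$.

By Lemma 2.2, $\Theta$ is convex. For any $c=Tz'\in R$ we therefore have
$$\Theta(z)\ge\Theta(z')+\langle c,z-z'\rangle=\langle z,c\rangle-\tfrac12\|c\|^2-\phi(c).$$
Equivalently,
$$\phi(Tz)+\tfrac12\|Tz-z\|^2\le\phi(c)+\tfrac12\|c-z\|^2.$$
By (A), this extends to all $c\in\operatorname{dom}\phi$. Thus $Tz=\operatorname{prox}_\phi z$. □

*Proof of Theorem 2.1.* (1)⇒(2). We verify (A) and (B). Exactness gives $R=\operatorname{dom}\partial(g+h)$. For $c\in\operatorname{dom}(g+h)$, the points $c_k=\operatorname{prox}_{(g+h)/k}c$ lie in $R$, converge to $c$, and satisfy $(g+h)(c_k)\le(g+h)(c)$. Lower semicontinuity of $g$ and of $h$ now gives (A).

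Along a Lipschitz path in $\mathcal G$ we have $u+v\in\partial(g+h)(x)$ and $v\in\partial h(x)$. Apply (F4) to $g+h$ and to $h$, and subtract. This gives (B).

(2)⇒(3). By (2.1), for $c\in\operatorname{dom}h$,
$$\alpha g(c)+h(c)\ge\alpha g(x)+h(x)+\langle\alpha u+v,c-x\rangle.$$
The points $x$ and $v$ do not depend on $\alpha$. Divide by $\alpha$ and let $\alpha\to\infty$.

(3)⇒(1). Taking $c$ in both domains shows that $g(x)$ is finite. Adding $h(c)\ge h(x)+\langle v,c-x\rangle$ to (2.2) gives (2.1) with $\alpha=1$. □

We can now settle the status of (Y) and give it a geometric form.

**Theorem 2.4.**

1. *If $\operatorname{dom}g\subset\operatorname{dom}h$, in particular if $h$ is real-valued, then $(g,h)$ is exact if and only if* (Y) *holds.*
2. *If* (Y) *holds for $(g,h)$, then it holds for $(\alpha g,\gamma h)$ for all $\alpha,\gamma>0$, and all these pairs are exact.*
3. *If $g$ is real-valued, then* (Y) *is equivalent to*
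$$t\mapsto g(x+tv)\ \text{ is affine on }[0,\infty)\ \text{ whenever }v\in\partial h(x). \tag{2.3}$$

*In particular, a pair of real-valued functions is exact if and only if* (2.3) *holds.*

*Proof.* (1) Condition (Y) always implies (2.2). If $\operatorname{dom}g\subset\operatorname{dom}h$, then the inequality in (2.2) is automatic for $c\notin\operatorname{dom}h$, so the two conditions coincide.

(2) Condition (Y) says that $\operatorname{prox}_h$ maps each closed convex set $C_u=\{y:u\in\partial g(y)\}$ into itself. This family of sets is unchanged by rescaling $g$. Fix $y\in C_u$. We show that $\operatorname{prox}_{\gamma h}y\in C_u$.

If $\gamma>1$, the contraction $w\mapsto\operatorname{prox}_h(\gamma^{-1}y+(1-\gamma^{-1})w)$ maps $C_u$ into itself. Its fixed point is $\operatorname{prox}_{\gamma h}y$.

If $\gamma<1$, write $y+\gamma u=x'+\gamma w$ with $w\in\partial(g+h)(x')$, and then write $x'+w=y'+u'$ with $(y',u')\in\mathcal G$. Exactness gives $\operatorname{prox}_hy'=x'$. Thus $v'=y'-x'\in\partial h(x')$ and $w=u'+v'$. By (Y), both $y'$ and $x'$ lie in $C_{u'}$, and hence so does $x'+\gamma v'$. Since
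$$(x'+\gamma v')+\gamma u'=y+\gamma u,$$
(F2) yields $y=x'+\gamma v'$ and $u=u'$. Therefore $\operatorname{prox}_{\gamma h}y=x'\in C_u$.

(3) Assume (Y), and let $v\in\partial h(x)$ and $\gamma>0$. Then $x=\operatorname{prox}_{\gamma h}(x+\gamma v)$. By (2), $g$ has a common subgradient at $x$ and $x+\gamma v$, so it is affine between these points.

Conversely, assume (2.3), and let $(y,u)\in\mathcal G$, so that $y=x+v$. Since $t=1$ is an interior point of $[0,\infty)$, the slope in (2.3) is $\langle u,v\rangle$. Hence $g(x)=g(y)+\langle u,x-y\rangle$, which implies $u\in\partial g(x)$. □

**Corollary 2.5.**

1. *Let $(g,h)$ be an exact pair of real-valued functions, and suppose that $h$ has a unique minimizer $x_*$. Then $g(x_*+\cdot)-g(x_*)$ is positively homogeneous.*
2. *For any $g\in\Gamma_0(H)$, the identity $\operatorname{prox}_g\circ\operatorname{prox}_g=\operatorname{prox}_{2g}$ implies that $\operatorname{prox}_{sg}\circ\operatorname{prox}_{tg}=\operatorname{prox}_{(s+t)g}$ for all $s,t>0$.*

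*Proof.* As $\gamma\to\infty$, $\operatorname{prox}_{\gamma h}y\to x_*$. So every nonempty $C_u$ contains $x_*$, and $g$ is affine on every segment starting at $x_*$. This proves (1). For (2), apply Theorem 2.4 with $h=g$. □

Part (1) explains why the inner function is typically a seminorm in the known examples. The semigroup law in (2) means that implicit Euler steps follow the gradient flow exactly. That property is studied for one-homogeneous functions in [9].

**Example 2.6.** The preceding theorems are global, and they are special to two functions. Let $H=\mathbb R$.

(a) For $g(x)=x^2/2$ and $h(x)=|x|$, both sides of (1.5) vanish on $[-1,1]$. Yet (Y) fails at $y=\operatorname{prox}_gz$ for every nonzero $z$ in that interval.

(b) Let $g_1(x)=\max\{x,0\}$, $g_2(x)=g_1(x-1)-3x$, $g_3(x)=x$ and $\sigma=\partial g_1$. The inverses of $\operatorname{prox}_{g_3}\circ\operatorname{prox}_{g_2}\circ\operatorname{prox}_{\alpha g_1}$ and of $\operatorname{prox}_{\alpha g_1+g_2+g_3}$ are, respectively,
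$$x-2+\sigma(x)+\alpha\sigma(x-1)\qquad\text{and}\qquad x-2+\alpha\sigma(x)+\sigma(x-1).$$
They agree for $\alpha=1$ and for no other $\alpha$.

We now return to constraints. Put $T_\beta=P_\Omega\circ\operatorname{prox}_{\beta g}$. By Theorem 2.1, the identity $T_\beta=\operatorname{prox}_{\beta g+\iota_\Omega}$ holds either for all $\beta>0$ or for none.

**Theorem 2.7.** *Let $g$ be real-valued. The following are equivalent.*

1. *The pair $(g,\Omega)$ is exact.*
2. *$T_\beta$ is a gradient for some $\beta>0$.*
3. *$T_\beta$ is monotone for some $\beta>0$.*
4. *$\partial g(x+v)\subset\partial g(x)+N_\Omega(x)$ for all $x\in\Omega$ and $v\in N_\Omega(x)$.*
5. *$g'(x+v;d)\le g'(x;d)$ for all $x\in\Omega$, $v\in N_\Omega(x)$ and $d\perp N_\Omega(x)$.*

*Proof.* The implications (1)⇒(2)⇒(3) follow from (F1) and Lemma 2.2.

(3)⇒(1). Let $x=T_\beta z$ and $c\in\Omega$. For $0<t\le1$, put $c_t=x+t(c-x)$ and choose $u_t\in\partial g(c_t)$. Then $T_\beta(c_t+\beta u_t)=c_t$, and monotonicity gives
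$$\langle c-x,\;c_t+\beta u_t-z\rangle\ge0.$$
The left side is a subgradient at $t$ of the continuous convex function $t\mapsto\beta g(c_t)+\frac12\|c_t-z\|^2$. This function is therefore nondecreasing on $[0,1]$. Hence $x=\operatorname{prox}_{\beta g+\iota_\Omega}z$.

The implications (1)⇒(4)⇒(5) follow from (2.2) and (F5).

(5)⇒(1). We use Lemma 2.3. Here $R=\Omega$, so (A) holds. Along a Lipschitz path in $\mathcal G$, both $x$ and $g\circ x$ are Lipschitz. Consider an interior time at which both are differentiable. Since the path $x$ stays in $\Omega$, we have $\dot x\perp N_\Omega(x)$. Therefore
$$\pm\langle u,\dot x\rangle\le g'(y;\pm\dot x)\le g'(x;\pm\dot x)=\pm(g\circ x)',$$
which proves (B). □

**Algorithm 2.8 (Inertial projected forward-backward algorithm).**

**Initialization:** Choose $\beta_n>0$, a bounded sequence $\theta_n\ge0$, and $x^{-1}=x^0\in H$.

**Step 1.** Extrapolate: $y^n=x^n+\theta_n(x^n-x^{n-1})$.

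**Step 2.** Update: $x^{n+1}=P_\Omega(\operatorname{prox}_{\beta_ng}(y^n-\beta_n\nabla f(y^n)))$.

**Theorem 2.9.** *Let $g$ be real-valued, and let $(x^n)$ be generated by Algorithm 2.8.*

1. *Suppose that $(g,\Omega)$ is exact and that* (1.1) *has a solution $x_*$. Take $\beta_n=1/L$, $\theta_0=0$ and $\theta_n=(t_n-1)/t_{n+1}$ for $n\ge1$, where $t_1=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. Then $(x^n)$ converges weakly to a solution, and*
$$(f+g)(x^n)-(f+g)(x_*)\le\frac{2L\|x^0-x_*\|^2}{(n+1)^2}\qquad(n\ge1).$$
2. *Suppose that $(g,\Omega)$ is not exact and that $(\beta_n)$ has a cluster point $\beta\in(0,\infty)$. For every $\kappa>0$ there is $a\in H$ such that, for $f=\frac\kappa2\|\cdot-a\|^2$, the iterates do not converge in norm to the solution of* (1.1) *from any starting point.*
3. *Suppose that $(g,\Omega)$ is not exact and that $\beta_n=\beta$ is constant. Then there is no proper function $\phi$, convex or not, such that the limit of $(x^n)$ minimizes $f+\phi$ for every $f=\frac1{2\beta}\|\cdot-z\|^2$, $z\in H$.*

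*Proof.* (1) By Theorem 2.1, the algorithm is FISTA for $f+(g+\iota_\Omega)$. The estimate is that of Beck and Teboulle [6]. Convergence of the FISTA iterates is due to [7, 15]; see also [5].

(2) By Theorem 2.1, there is $z$ such that $T_\beta z\ne\bar x:=\operatorname{prox}_{\beta g+\iota_\Omega}z$. Put $a=\bar x+(z-\bar x)/(\beta\kappa)$. Then $\bar x-\beta\nabla f(\bar x)=z$, so $\bar x$ is the unique solution by (1.2). If $x^n\to\bar x$, then $y^n\to\bar x$. The map $(\beta,z)\mapsto T_\beta z$ is continuous, so passing to a subsequence in Step 2 gives $\bar x=T_\beta z$. This is a contradiction.

(3) For these losses, $x^n=T_\beta z$ for all $n\ge1$. If $\phi$ existed, adding the minimality inequalities for $z$ and $z'$ would give $\langle T_\beta z-T_\beta z',z-z'\rangle\ge0$. This contradicts Theorem 2.7. □

Part (3) is in the spirit of Baillon, Combettes and Cominetti [2], who excluded a universal variational principle for cycles of projections. Here the function is restricted to the form $f+\phi$, but $\phi$ may depend on $g$, $\Omega$ and $\beta$.

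Lemma 2.3 also applies when $g$ is a second indicator. The next theorem is due to Zarantonello [20] for cones.

**Theorem 2.10.** *Let $C,\Omega\subset H$ be nonempty closed convex sets with $P_\Omega P_C=P_CP_\Omega$. Then $P_\Omega P_C=P_{C\cap\Omega}$.*

*Proof.* Take $g=\iota_C$ and $h=\iota_\Omega$. Commutativity gives $R=C\cap\Omega\neq\emptyset$, so (A) holds. For (B), we must show that $\langle u,\dot x\rangle=0$ almost everywhere along each Lipschitz path with $y\in C$, $u\in N_C(y)$ and $x=P_\Omega y$.

For $s>0$ put $w_s=P_\Omega(y+su)-x$, so that $\|w_s\|\le s\|u\|$. Since
$$P_C(x+w_s)=P_\Omega P_C(y+su)=x,$$
we have $w_s\in N_C(x)$. The variational inequality for $P_\Omega(y+su)$, tested at $x$, gives
$$\langle w_s,y-x\rangle\ge\|w_s\|^2-s\langle u,w_s\rangle\ge-s^2\|u\|^2.$$
Together these imply
$$\langle w_s,c-y\rangle\le s^2\|u\|^2\qquad(c\in C).$$
Thus every weak cluster point of $w_s/s$ as $s\downarrow0$ lies in $N_C(y)$. At almost every time, $\dot y$ exists and is orthogonal to this cone. Hence $\langle w_s/s,\dot y\rangle\to0$ almost everywhere, and these functions are uniformly bounded.

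With $\Phi$ as in (F1),
$$\frac d{dt}\,\frac{\Phi(y+su)-\Phi(y)}s=\langle w_s/s,\dot y\rangle+\langle x+w_s,\dot u\rangle.$$
Integrate over any subinterval and let $s\downarrow0$. Dominated convergence gives $\frac d{dt}\langle x,u\rangle=\langle x,\dot u\rangle$ almost everywhere. Therefore $\langle u,\dot x\rangle=0$, and Lemma 2.3 applies. □

## 3. Application to data classification models

An extreme learning machine with hidden layer matrix $A$ and target vector $b$ is trained by solving (1.1) with $f(x)=\|Ax-b\|^2$. The constrained models of [11], with their constraint sets closed, are

$$\text{M3: }\ g=\lambda\|\cdot\|_1,\quad \Omega=\{\|x\|_1\le r\};\qquad\quad \text{M4: }\ g=\lambda\|\cdot\|_2^2,\quad \Omega=\{\|x\|_2\le r\}.$$

We determine every constraint that can be combined exactly with these penalties, and with the nuclear norm used for matrix-valued output weights.

**Theorem 3.1.** *Let $g(x)=\sum_{i=1}^k\lambda_i|\langle d_i,x\rangle|$, where $\lambda_i>0$ and $\|d_i\|=1$. Then $(g,\Omega)$ is exact if and only if, for each $i$, the interval $\{\langle d_i,x\rangle:x\in\Omega\}$ has an element $c_i$ of least absolute value and*
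$$x+(c_i-\langle d_i,x\rangle)d_i\in\Omega\qquad\text{for all }x\in\Omega. \tag{3.1}$$
*In particular, if $0\in\Omega\subset\mathbb R^d$, then $(\|\cdot\|_1,\Omega)$ is exact if and only if $\Omega$ is closed under setting any one coordinate to zero.*

*Proof.* After merging terms, we may assume that no two $d_i$ are parallel.

Assume exactness, and fix $d=d_i$. The points of $d^\perp$ that lie on no other hyperplane $d_j^\perp$ are dense in $d^\perp$, and they have finitely many sign patterns. At two such points $y,y'$ with the same pattern, $\partial g$ is the same nondegenerate segment parallel to $d$. By (2.2) and monotonicity of $\partial(g+\iota_\Omega)$,
$$\langle P_\Omega y-P_\Omega y',u-u'\rangle\ge0$$
for all $u,u'$ in that segment. Hence $\langle d,P_\Omega y\rangle=\langle d,P_\Omega y'\rangle$. By continuity, $\langle d,P_\Omega\,\cdot\,\rangle$ is a constant $c$ on $d^\perp$.

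Put $S=\{p\in d^\perp:p+cd\in\Omega\}$. Then $P_\Omega y=P_Sy+cd$ for $y\in d^\perp$. Take any $y+td\in\Omega$ with $y\perp d$, and let $p=P_Sy$. For every $s\ge0$, the projection of $p+s(y-p)$ onto $\Omega$ is $p+cd$. Testing its variational inequality at $y+td$ gives
$$s\|y-p\|^2\le c(t-c).$$
Since $s$ is arbitrary, $y=p$ and $|t|\ge|c|$. This proves the stated condition.

Conversely, assume that condition. Item (5) of Theorem 2.7 is preserved under positive sums, so it suffices to check it for $g=|\langle d,\cdot\rangle|$. Let $x\in\Omega$, $v\in N_\Omega(x)$ and $t=\langle d,x\rangle$.

- If $t\ne c$, then $t$ and $t-c$ have the same nonzero sign. By (3.1), $(t-c)\langle d,v\rangle\ge0$. Thus $g$ has the same gradient at $x$ and $x+v$.
- If $t=c=0$, then $\partial g(x)=[-d,d]$ contains $\partial g(x+v)$.
- If $t=c\ne0$, then $-cd\in N_\Omega(x)$. Both directional derivatives vanish in every direction orthogonal to $N_\Omega(x)$. □

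**Theorem 3.2.** *Let $g(x)=\frac12\langle Qx,x\rangle$ on $\mathbb R^d$, where $Q$ is symmetric positive semidefinite. Let $E_1,\dots,E_k$ be the orthogonal projections onto its eigenspaces. Then $(g,\Omega)$ is exact if and only if $\Omega=E_1\Omega+\dots+E_k\Omega$.*

*Proof.* Item (5) of Theorem 2.7 says that $Q$ preserves $\operatorname{span}N_\Omega(x)$ for every $x\in\Omega$. This holds for $Q$ if and only if it holds for every $E_j$. By Theorem 2.7 applied to $\frac12\|E_j\cdot\|^2$, exactness is therefore equivalent to
$$E_jN_\Omega(x)\subset N_\Omega(x)\qquad\text{for all }j\text{ and }x\in\Omega.$$
Product sets have this property. Conversely, assume it and let $c=\sum_jE_jc_j$ with $c_j\in\Omega$. With $x=P_\Omega c$ and $v=c-x$,
$$\|v\|^2=\sum_j\langle E_jv,c_j-x\rangle\le0.$$
Hence $c\in\Omega$. □

For norms, exactness reduces to equality in the triangle inequality.

**Proposition 3.3.** *Let $g$ be real-valued and sublinear. Put $x_0=\operatorname{prox}_h0$ and $\Pi=\operatorname{prox}_h-x_0$. Then $(g,h)$ is exact if and only if*
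$$g(c)=g(x_0)+g(c-x_0)\qquad(c\in\operatorname{dom}h) \tag{3.2}$$
*and*
$$g(y)=g(\Pi y)+g(y-\Pi y)\qquad(y\in H). \tag{3.3}$$
*Moreover,* (3.3) *is equivalent to $\partial g(y)\subset\partial g(\Pi y)$ for all $y$.*

*Proof.* Recall that $g$ is the support function of $\partial g(0)$, and that $u\in\partial g(w)$ exactly when $u\in\partial g(0)$ and $\langle u,w\rangle=g(w)$. So (3.3) implies the inclusion. Conversely, $\Pi$ is the proximal map of $h(x_0+\cdot)+\langle x_0,\cdot\rangle$. By Theorem 2.4, the inclusion makes $t\mapsto g(\Pi y+t(y-\Pi y))$ affine on $[0,\infty)$. Its slope is $g(y-\Pi y)$, which gives (3.3).

Assume exactness. In (2.2), take $y=0$ and maximize over $u\in\partial g(0)$. Together with subadditivity, this gives (3.2). Next, take any $(y,u)\in\mathcal G$ and put $c=x_0$ in (2.2). Then
$$\langle u,\Pi y\rangle\ge g(x)-g(x_0)=g(\Pi y),$$
so $u\in\partial g(\Pi y)$.

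Conversely, (3.2) and the inclusion give, for $c\in\operatorname{dom}h$,
$$g(c)-g(x)=g(c-x_0)-g(x-x_0)\ge\langle u,c-x\rangle.$$
This is (2.2). □

For the $\ell_1$ norm, exact constraint sets need not have any symmetry. For the nuclear norm, exactness forces symmetry.

**Theorem 3.4.** *Let $g$ be the nuclear norm on $\mathbb R^{m\times n}$, with the Frobenius inner product and $m\ge\max\{n,3\}$. Then $(g,\Omega)$ is exact if and only if $\Omega$ is a single point or both of the following hold:*

(i) *$U\Omega V^T=\Omega$ for all $U\in SO(m)$ and $V\in SO(n)$;*

(ii) *a diagonal matrix in $\Omega$ stays in $\Omega$ when one of its entries is set to zero.*

*For $m>n$, conditions* (i) *and* (ii) *together say that membership in $\Omega$ depends only on the singular values.*

*Proof.* Single points are clearly exact. Let $\widehat G=O(m)\times O(n)$ act by $(U,V)Y=UYV^T$, and let $G=SO(m)\times SO(n)$.

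If $m>n$, a diagonal matrix is fixed by negating its last row, and by negating its first row and first column together. So $G$ and $\widehat G$ have the same orbits. In this case (i) means dependence on the singular values alone, and (ii) follows from (i) by convexity.

*Step 1: exactness implies* (i)*, unless $\Omega$ is a point.* In the notation of Proposition 3.3, $\Pi=\nabla\Psi$ with $\Psi=\Phi-\langle x_0,\cdot\rangle$. Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with all $\sigma_i>0$, and let $J=\operatorname{diag}(1,\dots,1)\in\partial g(D)$. For $k\in\widehat G$,
$$kJ\in\partial g(kD)\subset\partial g(\Pi(kD)).$$
For $\xi\in\mathfrak{so}(m)\oplus\mathfrak{so}(n)$, the curve $ke^{t\xi}J$ stays in $\partial g(0)$. Its inner product with $\Pi(kD)$ is therefore maximal at $t=0$, so
$$\langle k\xi J,\Pi(kD)\rangle=0. \tag{3.4}$$

Write $K_{ij}=E_{ij}-E_{ji}$, where $E_{ij}$ are the matrix units. An element $\xi=(X,X')$ acts by $\xi Y=XY-YX'$. Direct calculation gives
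$$\xi D=\tfrac{\sigma_i+\sigma_j}2\,\xi J\quad\text{for }\xi=(K_{ij},-K_{ij}),\ i<j\le n,$$
$$\xi D=\sigma_i\,\xi J\quad\text{for }\xi=(K_{il},0),\ i\le n<l.$$
For these $\xi$, (3.4) shows that $k\mapsto\Psi(kD)$ is invariant under right multiplication by $e^{t\xi}$.

These elements generate the whole Lie algebra. Indeed, $[K_{ab},K_{bc}]=K_{ac}$ for distinct indices. If $m>n$, the second family generates $\mathfrak{so}(m)\oplus0$, and the first then supplies $0\oplus\mathfrak{so}(n)$. If $m=n\ge3$, brackets of the first family give all $(K_{ij},K_{ij})$, and these together with the first family span the algebra.

So $k\mapsto\Psi(kD)$ is right invariant under $G$. Since $G$ is normal in $\widehat G$, it is also left invariant under $G$. The matrices $kD$ are dense, so $\Psi$ is $G$-invariant. Hence so is $\Omega-x_0$, the range of $\nabla\Psi$.

Take a nonzero $w\in\Omega-x_0$. Since $x_0=P_\Omega0$, we have $\langle x_0,kw\rangle\ge0$ for all $k\in G$. The average of $kw$ over $G$ is zero, so all these inner products vanish. The orbit of $w$ spans $\mathbb R^{m\times n}$, because $SO(m)$ spans all $m\times m$ matrices for $m\ge3$ and $SO(n)$ acts irreducibly on $\mathbb R^n$. Thus $x_0=0$, which proves (i).

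*Step 2: under* (i)*, exactness is equivalent to* (ii)*.* Averaging gives $0\in\Omega$, so $x_0=0$ and only (3.3) needs checking. The diagonal matrices are the common fixed points of a group of sign changes preserving $\Omega$. For $m=n$, use $Y\mapsto SYS$ with $S$ a diagonal sign matrix of determinant one. For $m>n$, use $Y\mapsto SYS_0$, where $S$ is any diagonal sign matrix and $S_0$ is its leading $n\times n$ block.

Hence, on diagonal matrices, $P_\Omega$ is the projection onto the diagonal section $\Omega_0$ of $\Omega$. Every $G$-orbit contains a diagonal matrix, so (3.3) holds for $(g,\Omega)$ exactly when it holds for $(\|\cdot\|_1,\Omega_0)$. By Proposition 3.3 and Theorem 3.1, this is (ii). □

We next fix the constraint and describe all exact penalties.

**Theorem 3.5.** *Let $g$ be real-valued.*

1. *If $\Omega$ is a polyhedron, then $(g,\Omega)$ is exact if and only if*
$$g(x+v)-g(x)=g(x'+v)-g(x')$$
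*for all $x,x'\in\Omega$ and $v\in N_\Omega(x)\cap N_\Omega(x')$.*
2. *If $\dim H\ge2$ and $\Omega=\{\|x\|\le r\}$ with $r>0$, then $(g,\Omega)$ is exact if and only if, for each $t\ge1$, the function $g(tx)-tg(x)$ is constant on the sphere $\|x\|=r$.*

*Proof.* We use item (5) of Theorem 2.7.

(1) Assume exactness, and put $d=x'-x$ and $x_s=x+sd$. For $0<s<1$ we have $v\in N_\Omega(x_s)$ and $d\perp N_\Omega(x_s)$. Applying (5) to $\pm d$ shows that $g(x_s+v)$ and $g(x_s)$ have the same derivative for almost every $s$. Integration gives the identity.

Conversely, let $v\in N_\Omega(x)$ and $d\perp N_\Omega(x)$. Since $\Omega$ is polyhedral, $x+sd\in\Omega$ and $v\in N_\Omega(x+sd)$ for small $s$. The identity then gives equality in (5).

(2) Along a great circle $x(s)$ with velocity $d$, the right derivative of the Lipschitz function $g(tx(s))-tg(x(s))$ is $t\,(g'(tx;d)-g'(x;d))$. Item (5) says that this is nonpositive along all great circles, in both directions. That is equivalent to constancy on the sphere. □

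Table 1 records some consequences of Theorems 3.1 and 3.2.

**Table 1:** Exactness on $\mathbb R^d$, $d\ge3$. The weights $w_i>0$ are distinct.

| Constraint | $\lVert x\rVert_1$ | $\sum_i\lvert x_{i+1}-x_i\rvert$ | $\lVert x\rVert_2^2$ | $\sum_iw_ix_i^2$ |
|---|---|---|---|---|
| Centered $\ell_1$ or $\ell_2$ ball of positive radius | yes | yes | yes | no |
| Box $\prod_i[-r_i,r_i]$, with $r_i>0$ not all equal | yes | no | yes | yes |
| Probability simplex | no | yes | yes | no |
| Cone $x_1\le\dots\le x_d$ | no | yes | yes | no |

In particular, M3 and M4 are exact. Theorem 2.9(1) therefore solves both models for every data set and every radius.

**Remark 3.6.** The additional steps in [11] can destroy this exactness. With constant steps $\eta,\alpha>0$, that method maps the extrapolated point $y$ to $P_\Omega q$, where
$$z=\operatorname{prox}_{\eta g}(y-\eta\nabla f(y)),\quad w=\operatorname{prox}_{\alpha g}(z-\alpha\nabla f(z)),\quad q=w+\alpha(\nabla f(z)-\nabla f(w)).$$
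Consider M4 with $r>0$ when (1.4) fails. The solution lies on the sphere and satisfies $\nabla f(\bar x)+2\lambda\bar x=-\mu\bar x$ for some $\mu>0$. Put $Q=2A^TA$ and $s=\mu/(1+2\lambda\eta)$. Starting from $y=\bar x$ gives
$$q=(1+\eta s)\bar x+\frac{\alpha s}{1+2\lambda\alpha}(I-\alpha Q)(I-\eta Q)\bar x.$$
So $\bar x$ can be a fixed point only if it is an eigenvector of $(I-\alpha Q)(I-\eta Q)$. This does not contradict the theorem of [11], which assumes (1.4).

## 4. Conclusion

We have characterized when the proximal map of a sum of two convex functions is the composition of their proximal maps. Yu's condition is necessary up to a correction coming from the domain of the outer function, and for real-valued pairs it means that the inner function is affine along the subgradient rays of the outer one.

For a real-valued regularizer, this decides whether the projected forward-backward algorithm with nonvanishing steps solves the constrained problem for every loss. The answer depends only on the regularizer and the constraint set. The criterion holds in every real Hilbert space, while the explicit lists cover the families in Section 3. Example 2.6(b) shows that a characterization for three or more functions with fixed weights must take a different form, and we leave that question open.
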